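# A COST OPERATOR ALGORITHM WITH A SQUARE ROOT BOUND ON THE EXPECTED NUMBER OF NONDEGENERATE PIVOTS

Claude

*Autonomous unpublished manuscript*

A randomized primal simplex algorithm is obtained by applying an area cost operator to modified costs that are drawn afresh, on the nonbasic columns, after every pivot. Consider a linear program that has $r$ independent equations, $n$ nonnegative variables and an optimal solution. Suppose that in every basic feasible solution the entries sum to at most $T$ and the positive entries are at least $s$. From any feasible basis the algorithm reaches an optimum in an expected $O(\sqrt{r(n-r)T/s}\,\Lambda^{3/2})$ nondegenerate pivots, and the true cost never increases. Here $\Lambda$ is logarithmic in $n$, $T/s$ and the size of the entries of the starting tableau. The bounds of Srinivasan–Thompson, Ye and Kitahara–Mizuno are at least linear in $T/s$. For discounted Markov decision problems with $S$ states, $M$ actions and horizon $H=1/(1-\beta)$, the expected number of pivots is $O(S\sqrt{MH}\log^{3/2}(MH))$. An example shows that the exponent $1/2$ is exact for this algorithm.

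*Key words:* Simplex Method, Cost Operator Algorithm, Randomized Pivot Rule, Markov Decision Problem, Monotone Diameter.

## 1. Introduction

Srinivasan and Thompson [17] showed that their area cost operator algorithm solves a nondegenerate transportation problem in at most $T/s$ steps, where $T$ is the total shipment and $s$ is a lower bound on a basic shipment. The reason is that a quantity not exceeding $T$ falls by at least $s$ at each pivot.

The same ratio governs the later bounds of this kind. Ye [18] used it to prove that the simplex method is strongly polynomial for Markov decision problems with a fixed discount factor, and his estimates were sharpened in [9, 16]. Kitahara and Mizuno [13] extended his argument to general linear programs, counting nondegenerate pivots. Refinements and other entering rules are treated in [11, 5]. All these bounds are at least linear in $T/s$. For Dantzig's rule the linear dependence is actually attained, up to factors polynomial in the dimensions [12].

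In the present paper we give an entering rule for which $T/s$ can be replaced, in expectation and up to logarithmic factors, by its square root. As in [13], the result holds for every linear program with an optimal solution and counts nondegenerate pivots. The rule chooses only columns of negative reduced cost and starts from any feasible basis. It needs no knowledge of $T$ or $s$, and it adds $O(n)$ operations to a pivot. We know of no earlier worst case bound for a primal simplex rule that is polynomial in the dimensions and sublinear in $T/s$, even for Markov decision problems.

Several ingredients have antecedents.

- Parametric variation of the costs is due to Gass and Saaty [8]. We take from [17] the plan of modifying the costs so that the current basis is optimal, and of resetting the cost of a column once it is nonbasic.
- Measures on the cones of costs that make a basis optimal were used to bound path lengths in [6, 7].
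- The closest work is that of Bach and Huiberts [2] and of Bach, Black, Huiberts and Kafer [1]. They obtain square roots by balancing primal progress against dual progress on a random parametric path. Their constraints are randomly perturbed, and their paths pass through the optimum of an auxiliary random objective. Here the data and the starting basis are arbitrary, and no pivot increases the given cost.
- Lemma 3 below is a regret identity of the kind used in online learning [10], and the balance argument of Lemma 1 is of the kind used for nonreversible sampling processes [3].

Our results concern numbers of pivots in exact real arithmetic. We claim no advantage in running time over interior point methods, and we report no computational tests.

Section 2 contains notation, and Section 3 the algorithm and a small example. In Section 4 we prove convergence and estimate the weights that the algorithm maintains. The main bounds are derived in Section 5 and applied in Section 6. The lower bound is given in Section 7.

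## 2. Notation and definitions

Consider the problem P:

$$\text{Minimize } c^\top x\quad\text{subject to } Ax=b,\quad x\ge0 .$$

We assume that $A$ is an $r\times n$ real matrix of rank $r<n$, that $b\neq0$, and that P has an optimal basic solution $x^*$. Let $T$ and $s>0$ be such that every basic feasible solution $x$ satisfies

$$\sum_j x_j\le T,\qquad x_j\ge s\ \text{ whenever } x_j>0,$$

and put $\rho=T/s\ge1$. If $\gamma$ is the largest entry of any basic feasible solution, one may take $T=r\gamma$.

For a basis $B$ we write $x^B$ for its basic solution. Its multipliers and reduced costs are

$$y^B=A_B^{-\top}c_B,\qquad \bar c^B=c-A^\top y^B .$$

For the starting feasible basis $B_0$ define

$$\omega=\max_{1\le j\le n}\|A_{B_0}^{-1}A_j\|_1\ge1,\qquad \Lambda=\ln(n\rho\omega).$$

We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. All constants implied by $O(\cdot)$ are absolute.

**Definition 1.** The *gap* of a feasible solution $x$ is $c^\top x-c^\top x^*$. A pivot is *nondegenerate* if it changes the basic solution.

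Suppose column $j$ with $\bar c_j<0$ enters in a nondegenerate pivot from a solution with gap $g$. Its new value is at least $s$, so the decrease $\Delta$ in cost satisfies

$$s|\bar c_j|\le\Delta\le g. \tag{1}$$

**Definition 2.** Let P′ be P with $b$ replaced by $b+A_{B_0}(\epsilon,\epsilon^2,\dots,\epsilon^r)^\top$, for sufficiently small $\epsilon>0$. A basis is *admissible* if it is feasible for P′.

It is well known that P′ is nondegenerate, that $B_0$ is admissible, and that admissible bases are feasible for P. The lexicographic ratio test performs the pivots of P′ without a numerical value of $\epsilon$. By nondegeneracy, for admissible $B$ and $j\notin B$ there is at most one other admissible basis contained in $B\cup\{j\}$. The quantities $T$ and $s$ always refer to P.

## 3. The weighted cost operator algorithm

The algorithm keeps a positive *weight* $w_j$ for each column and a parameter $t$ which we call *time*.

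**(A1) Weighted cost operator algorithm**

(0) Set $B=B_0$ and $t=0$. Draw $\xi_i$, $i\in B$, independently and uniformly from $[0,1/\omega]$. Solve $A_B^\top y=\xi_B$ and set $w_j=\frac1n\exp(A_j^\top y)$ for all $j$.

(1) Compute $\bar c=\bar c^B$. If $\bar c\ge0$, stop.

(2) For each $j$ with $\bar c_j<0$, draw a new independent exponential variable $E_j$ of mean 1 and set

$$\mu_j=\frac{\ln(1+E_j/w_j)}{|\bar c_j|}.$$

Let $\mu$ be the least of the $\mu_j$. The column attaining it is the *entering column*.

(3) Replace $w_j$ by $w_j\exp(-\mu\bar c_j)$ for all $j$. Replace $y$ by $y+\mu y^B$ and $t$ by $t+\mu$.

(4) Bring the entering column into $B$, choosing the leaving column by the lexicographic ratio test. Go to (1).

The quantities $y$ and $t$ are needed only in the analysis. Operations (0) and (3) maintain the relation

$$w_j=\tfrac1n e^{\xi_j},\qquad\text{where }\ \xi=A^\top y-tc. \tag{2}$$

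By the definition of $\omega$, we have $|\xi_j|\le1$ for all $j$ at time 0.

**Remark 1.** Give each basic column the modified cost $tc_j+\ln(nw_j)$. Give each nonbasic column the modified cost $tc_j+\ln(n(w_j+E_j))$, drawing $E_j$ for all of them. By (2), the multipliers of $B$ for these costs are $y$, and the nonbasic reduced costs are $\ln(1+E_j/w_j)>0$. Thus $B$ is optimal for the modified problem. The number $\mu$ is the maximum extent of the basis preserving area cost operator of [17] in the direction $c$.

**Example 1.** Minimize $-x_1-2x_2$ subject to $x_1+x_2+x_3=3$, $x_2+x_4=2$, $x\ge0$. Start from $B_0=\{3,4\}$, and suppose for simplicity that $\xi_3=\xi_4=0$, so that all weights are $1/4$. A possible run is the following.

| Basis | $\bar c$ | Draws | Extents | New weights |
|---|---|---|---|---|
| $\{3,4\}$ | $(-1,-2,0,0)$ | $E_1=\frac14,\ E_2=2$ | $\mu_1=\ln2,\ \mu_2=\ln3$ | $(\frac12,1,\frac14,\frac14)$ |
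| $\{1,4\}$ | $(0,-1,1,0)$ | $E_2=1$ | $\mu_2=\ln2$ | $(\frac12,2,\frac18,\frac14)$ |
| $\{1,2\}$ | $(0,0,1,1)$ | Optimum found | | |

## 4. Convergence of the algorithm and the size of the weights

**Theorem 1.** *Algorithm* (A1) *stops at an optimal basis after finitely many pivots. No basis is repeated, and $c^\top x^B$ never increases.*

**Proof.** Each entering column has negative reduced cost, and a leaving column exists because P has an optimal solution. Each pivot therefore strictly decreases the cost in P′ and does not increase the cost in P. The last basis is primal and dual feasible for P. ∎

It is convenient to let time run continuously. While the basis is $B$, let $y$ move with velocity $y^B$, and define the weights by (2). Then

$$\frac{dw_j}{dt}=-\bar c^B_jw_j. \tag{3}$$

Pivots are instantaneous and do not change $y$ or $w$. After the last pivot the motion continues with the optimal basis. We write $g(t)$ for the gap at time $t$, and

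$$W(t)=\sum_{j=1}^n w_j(t).$$

In operation (2), $\Pr(\mu_j>h)=\exp(-w_j(e^{h|\bar c_j|}-1))$. Hence column $j$ enters with hazard rate $(\bar c_j^B)^-w_j(t)$. We shall use the standard counting formula for such a process. If a measurable condition on $(t,B,y,j)$ marks some of the possible pivots, then

$$\mathbb E[\text{number of marked pivots made}]=\mathbb E\int_0^\infty\sum_{j\text{ marked}}(\bar c_j^B)^-\,w_j(t)\,dt. \tag{4}$$

By (4), there can be many pivots only if weights or reduced costs are large. We now show that the total weight is unlikely to be large at any given time, whatever the costs may be. Regard $w$ as a function of $(t,y)$ through (2), and define

$$\pi_B(t,y)=|\det A_B|\ \prod_{i\in B}w_i\ \exp\Big(-\sum_{j=1}^nw_j\Big).$$

**Lemma 1.** *For every $t\ge0$ and every admissible $B$, the distribution of $y(t)$, restricted to the event that the basis at time $t$ is $B$, has a density $f_B(t,\cdot)$ on $\mathbb R^r$. It satisfies*

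$$f_B(t,y)\le C_0\,\pi_B(t,y),\qquad C_0=e^{3}(n\omega)^r .$$

**Proof.** At time 0 only $B_0$ occurs, and its density equals $\omega^r|\det A_{B_0}|$ on its support. On that support the basic weights are at least $1/n$ and the total weight is at most $e<3$. So the assertion holds for $t=0$.

We use induction over the admissible bases in order of decreasing cost in P′. Call an admissible basis $B'$ a *predecessor* of $B$ if a pivot on a column $j=j(B')$ with $\bar c^{B'}_j<0$ leads from $B'$ to $B$. We may assume the lemma for all predecessors of $B$.

Fix $(t,y)$. Below, all functions at time $\tau$ are evaluated at the point $y-(t-\tau)y^B$. Put

$$Q=\sum_j(\bar c_j^B)^-w_j,\qquad I=\sum_i(\bar c_i^B)^+w_i,\qquad V(\tau)=\exp\Big(-\int_\tau^tQ\Big).$$

Thus $V(\tau)$ is the probability of remaining at $B$ from time $\tau$ to time $t$. The motion of $y$ during that period is a translation. Conditioning on the time of arrival at $B$ and using (4), we find that the density exists and equals

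$$f_B(t)=f_B(0)V(0)+\int_0^t\sum_{B'}f_{B'}(\tau)\,|\bar c^{B'}_{j(B')}|\,w_{j(B')}(\tau)\,V(\tau)\,d\tau, \tag{5}$$

where the sum is over the predecessors of $B$.

By (3) the basic weights are constant along this line, and $d\pi_B/d\tau=(I-Q)\pi_B$. Therefore

$$\pi_B(t)=\pi_B(0)V(0)+\int_0^t\pi_B(\tau)I(\tau)V(\tau)\,d\tau. \tag{6}$$

Consider a predecessor $B'$. Let $j$ enter and $i$ leave in the pivot from $B'$ to $B$, and let $h>0$ be the pivot element. The pivoting formulas give

$$|\det A_B|=h\,|\det A_{B'}|,\qquad \bar c^B_i=|\bar c_j^{B'}|/h>0 .$$

Since $B'\cup\{j\}=B\cup\{i\}$, it follows that

$$\pi_{B'}\,|\bar c_j^{B'}|\,w_j=\pi_B\,\bar c_i^B\,w_i. \tag{7}$$

Different predecessors give different columns $i$, because $B\cup\{i\}$ contains at most one admissible basis besides $B$. By (7) and the inductive assumption, the integrand in (5) is at most $C_0\pi_BIV$. Comparison with (6) completes the proof. ∎

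**Lemma 2.** *Let $L=3+r\ln(2n^2\omega)$. Then $\mathbb E\,e^{W(t)/2}\le e^L$ for every $t\ge0$.*

**Proof.** For fixed $t$ and $B$, the map $y\mapsto(w_i)_{i\in B}$ is a bijection from $\mathbb R^r$ onto $(0,\infty)^r$. Its Jacobian has absolute value $|\det A_B|\prod_{i\in B}w_i$. Dropping the nonbasic weights from the exponent gives

$$\int e^{W/2}\,\pi_B(t,y)\,dy\le\int_{(0,\infty)^r}\exp\Big(-\tfrac12\sum_{i\in B}w_i\Big)\,dw_B=2^r .$$

There are at most $n^r$ bases, so Lemma 1 gives $\mathbb E\,e^{W(t)/2}\le C_0(2n)^r=e^L$. ∎

The next lemma shows that a small total weight forces a small gap.

**Lemma 3.** *In every run, and for all $t\ge0$,*

$$t\,g(t)\le\int_0^tg(\tau)\,d\tau\le T\,\big(\ln(enW(t))\big)^+ .$$

**Proof.** The first inequality holds because $g$ is nonincreasing. While the basis is $B$,

$$\frac{d}{dt}\,\xi^\top x^*=-(\bar c^B)^\top x^*=b^\top y^B-c^\top x^*=g(t).$$

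Hence the integral equals $\sum_jx_j^*(\xi_j(t)-\xi_j(0))$. Now use $\xi_j(t)\le\ln(nW(t))$, $\xi_j(0)\ge-1$ and $\sum_jx_j^*\le T$. ∎

## 5. Theoretical bounds for the weighted cost operator algorithm

To make the bounds independent of the costs we use the following observation. It is a form of the variable elimination argument of [18, 13].

**Lemma 4.** *The positive gaps of the basic feasible solutions are covered by at most $n-r$ intervals of the form $[\alpha,\rho\alpha]$ with $\alpha>0$.*

**Proof.** Let $c^*\ge0$ be the reduced costs of a primal and dual feasible basis. At most $n-r$ of them are positive, and the gap of a feasible $x$ is $\sum_jc_j^*x_j$. Let $x$ be basic with positive gap, and choose $j$ in its support with $c_j^*$ largest. Then the gap lies in $[sc_j^*,Tc_j^*]$. ∎

We introduce the quantities

$$U=4L+8\ln(5n\rho),\qquad K=\ln(enU),\qquad R=UK\rho. \tag{8}$$

Note that $U=O(r\Lambda)$, $K=O(\Lambda)$ and $R=O(r\rho\Lambda^2)$. Call a time $t$ *light* if $W(t)\le U$, and *heavy* otherwise. Time 0 is light.

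**Lemma 5.** *The expected number of nondegenerate pivots made at heavy times is at most 1.*

**Proof.** By (1), the total rate of nondegenerate pivots at time $t$ is at most $W(t)g(t)/s$.

Fix one interval $[\alpha,\rho\alpha]$ of Lemma 4. If $t>0$ and $g(t)$ lies in this interval, Lemma 3 gives $1\le enW(t)e^{-t\alpha/T}$. The rate is then at most

$$\frac{\rho\alpha}{s}\,en\,W(t)^2e^{-t\alpha/T}.$$

Since $z^2\le9e^{z/4}$ for $z\ge0$, Lemma 2 gives

$$\mathbb E\big[W(t)^2\,\mathbf 1\{W(t)>U\}\big]\le9e^{L-U/4}=\frac{9}{25n^2\rho^2}.$$

By (4), the pivots made at heavy times from a gap in this interval have expected number at most

$$\frac{\rho\alpha}{s}\cdot en\cdot\frac{9}{25n^2\rho^2}\cdot\frac T\alpha=\frac{9e}{25n}<\frac1n .$$

There are fewer than $n$ intervals. ∎

**Lemma 6.** *Suppose the positive gaps of the basic feasible solutions are covered by $p\ge1$ intervals of the form $[\alpha,\Theta\alpha]$, with $\alpha>0$ and $\Theta\ge1$. Then the expected number of nondegenerate pivots made at light times is at most*

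$$\min\Big\{R,\ 3\sqrt{pR\ln(epR\Theta)}\Big\}.$$

**Proof.** Let $\bar t\le\infty$ be the supremum of the light times. By Lemma 3, in every run

$$\int_0^{\bar t}g(t)\,dt\le TK. \tag{9}$$

At a light time the rate of nondegenerate pivots is at most $Ug(t)/s$. So (4) and (9) give the bound $UTK/s=R$.

For the second bound put

$$\ell=\ln(epR\Theta),\qquad z=\sqrt{pR\ell}\ge1,\qquad\theta=K\rho/z .$$

Call a nondegenerate pivot at a light time $t$ *long* if its entering column has $t|\bar c_j|>\theta$, and *short* otherwise.

Let the long pivots occur at times $t_k\le\bar t$ and decrease the cost by $\Delta_k$. The decreases after time $t$ sum to at most $g(t)$. Hence

$$\sum_kt_k\Delta_k=\int_0^{\bar t}\sum_{k:\,t_k>t}\Delta_k\,dt\le TK .$$

By (1) each term on the left exceeds $s\theta$. Every run therefore has at most $K\rho/\theta=z$ long pivots.

The entering column of a short pivot has $|\bar c_j|\le\min\{\theta/t,\ g(t)/s\}$. So the total rate of short pivots is at most $U\min\{\theta/t,\ g(t)/s\}$. If $t$ is light and $g(t)\in[\alpha,\Theta\alpha]$, then $t\le TK/\alpha$ by Lemma 3. By (4), the short pivots made from a gap in this interval have expected number at most

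$$U\int_0^{TK/\alpha}\min\Big\{\frac\theta t,\frac{\Theta\alpha}{s}\Big\}\,dt=U\theta\,\big(1+\ln(\Theta z)\big).$$

We have $1+\ln\Theta\le\ell$. Also $z^2\le\ell e^\ell\le e^{2\ell}$, so $\ln z\le\ell$. Summing over the $p$ intervals, the expected number of short pivots is at most $2pU\theta\ell=2pR\ell/z=2z$. Long and short pivots together contribute at most $3z$. ∎

**Theorem 2.** *Under the assumptions of Section 2, let $N$ be the number of nondegenerate pivots made by* (A1) *from an arbitrary feasible basis.*

(A) *For all costs,* $\ \mathbb EN=O\big(\sqrt{r(n-r)\rho}\ \Lambda^{3/2}\big)$.

(B) *For all costs,* $\ \mathbb EN=O\big(r\rho\,\Lambda^2\big)$.

(C) *If the positive gaps of the basic feasible solutions lie within a factor $\Theta\ge1$ of one another, then* $\ \mathbb EN=O\big(\Lambda\sqrt{r\rho\,(\Lambda+\ln\Theta)}\big)$.

*If* P *is nondegenerate, these are bounds on all pivots.*

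**Proof.** Add the bounds of Lemmas 5 and 6 and use $R=O(r\rho\Lambda^2)$. For (A) and (B) take $p=n-r$ and $\Theta=\rho$, as Lemma 4 permits. For (C) take $p=1$. ∎

Let us compare Theorem 2 with the result of Kitahara and Mizuno [13]. With $\kappa=\gamma/s$, they bound the number of distinct basic solutions generated by Dantzig's rule by $n\lceil r\kappa\ln(r\kappa)\rceil$. Taking $\rho=r\kappa$ and omitting logarithmic factors, the bounds are as follows.

| Result | Bound |
|---|---|
| Dantzig's rule [13] | $r\,n\kappa$ |
| Theorem 2(A) | $r\sqrt{n\kappa}$ |
| Theorem 2(B) | $r^2\kappa$ |

Part (A) gains a factor $\sqrt{n\kappa}$. In part (B) the number of columns occurs only inside logarithms. On the other hand, the bound of [13] is deterministic and does not involve the starting tableau. The following lemma controls $\omega$ when the feasible region is bounded.

**Lemma 7.** *Suppose the feasible region is bounded, and let $x$ be the starting vertex.*

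(a) *If $x$ is nondegenerate, then $\omega\le2\rho$.*

(b) *Suppose no variable vanishes on the whole feasible region. If $B_0$ maximizes $|\det A_B|$ among the bases containing the support of $x$, then $\omega\le6n\rho^2$.*

**Proof.** (a) Bringing in a nonbasic column $j$ leads to a vertex $x'$ with $x'_j\ge s$. Hence $s\|A_{B_0}^{-1}A_j\|_1\le\|x'-x\|_1\le2T$.

(b) Let $J=\{i:x_i=0\}$. Every other vertex $v$ has $\sum_{i\in J}v_i\ge s$ and $\|v-x\|_1\le2T$. Any vector $h$ with $Ah=0$ and $h_J\ge0$ is a feasible direction at $x$, and so is a nonnegative combination of the vectors $v-x$. Thus

$$\|h\|_1\le2\rho\sum_{i\in J}h_i .$$

By averaging $n$ vertices we obtain a feasible point $z$ with all $z_i\ge s/n$. For $j\notin B_0$, define $d$ by $d_j=1$, $d_{B_0}=-A_{B_0}^{-1}A_j$, and $d_i=0$ otherwise. Cramer's rule and the choice of $B_0$ give $|d_i|\le1$ for $i\in J$.

The vector $h=z-x+(s/n)d$ therefore has $Ah=0$, $h_J\ge0$ and $\sum_{i\in J}h_i\le T+s\le2T$. Consequently $(s/n)\|d\|_1\le4\rho T+2T\le6\rho T$. ∎

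## 6. Bounds for Markov decision problems, transportation problems and diameters

Consider a Markov decision problem with $S$ states, $M>S$ actions in all, and discount factor $0\le\beta<1$. Put $H=1/(1-\beta)$. An action $j$ belongs to a state $\sigma(j)$, has a real cost $c_j$, and has a vector $P_j$ of transition probabilities.

The usual linear program [18] has columns $A_j=e_{\sigma(j)}-\beta P_j$ and right hand side $(1,\dots,1)^\top$. Its feasible bases are the policies. Every basic variable is at least 1, and every feasible solution sums to $SH$. A pivot replaces the action at one state by an improving action.

**Theorem 3.** *From any starting policy,* (A1) *reaches an optimal policy in an expected*

$$O\Big(\min\big\{S\sqrt{MH}\,\log^{3/2}(MH),\ \ S^2H\log^2(MH)\big\}\Big)$$

*pivots.*

**Proof.** The program is bounded and nondegenerate, with $r=S$, $n=M$ and $\rho=SH$. Apply Lemma 7(a) and parts (A) and (B) of Theorem 2. ∎

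Scherrer [16], improving on [18, 9], gives $O(SMH\log(2H))$ pivots for Dantzig's rule. Theorem 3 gains a factor $\sqrt{MH}$ up to logarithms. His bound for Howard's policy iteration, which may change all $S$ actions in one iteration, is $O(MH\log(2H))$ iterations and is also linear in $H$.

We next return to the problem of [17]. Consider a transportation problem with $m$ warehouses and $k\ge m\ge2$ markets. Let the rims be positive integers with total shipment $T$, and let the costs be integers of absolute value at most $C\ge1$. If the problem is degenerate, we add $1/m$ to each supply and 1 to the last demand. The resulting problem is nondegenerate, and its optimal bases are optimal for the original problem [17, Remark 1 and Theorem 2].

**Corollary.** *From any feasible basis,* (A1) *solves such a problem in an expected $O(\sqrt{kT}\log^{3/2}(TC))$ pivots if it is nondegenerate. A degenerate problem is solved, from any feasible basis of its perturbation, in an expected $O(\sqrt{mkT}\log^{3/2}(TC))$ pivots. All pivots are counted.*

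**Proof.** Here $r=m+k-1$. Basic shipments are integers in the first case and multiples of $1/m$ in the second. So we may take $\rho=T$ and $\rho=m(T+1)$ respectively, and $\Theta=2C\rho$. Since $T\ge k$, Lemma 7(a) gives $\Lambda=O(\log T)$. Apply Theorem 2(C). ∎

The corresponding bounds in [17] are $T$ and $m(T+1)$, and they do not depend on the costs. When $T$ is very large, the polynomial bound for Orlin's network simplex algorithm [15] is better than any of these.

Theorem 2 also gives information about the graph of the feasible region.

**Theorem 4.** *Suppose the feasible region of* P *is bounded. It may be degenerate.*

(A) *For every cost vector, each vertex is joined to an optimal vertex by a path of $O(r\sqrt\rho\,\log^{3/2}(2r\rho))$ edges along which the cost strictly decreases.*

(B) *Any two vertices are joined by a path of $O(\sqrt{r\rho}\,\log^{3/2}(2r\rho))$ edges.*

**Proof.** Let $x\ne x'$ be vertices, with $x'$ optimal in case (A). Delete the columns outside the union of their supports, and then delete redundant equations. This defines a face with at most $2r$ columns and $r$ rows, on which no variable vanishes identically. The same $T$ and $s$ are valid for it.

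Start (A1) at $x$ with the basis of Lemma 7(b), so that $\Lambda=O(\log(2r\rho))$. Each nondegenerate pivot traverses an edge and strictly decreases the cost, and some run has no more such pivots than the expected number. So (A) follows from Theorem 2(A).

For (B), give cost 0 to the support of $x'$ and cost 1 to the other columns. Then $x'$ is the only optimum and all positive gaps lie in $[s,T]$. Apply Theorem 2(C) with $\Theta=\rho$. ∎

In particular, suppose the vertices of a polytope in equality form are integral with entries at most $\gamma$. Then its monotone diameter is $O(r^{3/2}\sqrt\gamma\log^{3/2}(2r\gamma))$, whereas the bounds from [13, 11] are linear in $\gamma$. It matters here that the slack variables are among the bounded coordinates. Black [4] has constructed lattice polytopes with coordinates between 0 and 3 whose monotone diameter is exponential in the dimension.

## 7. A lower bound for the weighted cost operator algorithm

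We now show that the square root cannot be replaced by a smaller power for (A1), even if arbitrary polynomial factors in the dimensions are allowed. The construction doubles the number of oscillations at each level, as do the classical exponential examples of parametric programming [14].

**Theorem 5.** *For each $q\ge1$ there is a Markov decision problem with $3q+4$ states, $4q+6$ actions and $H=2400\,q\,4^q$, together with a starting policy, with the following property. The probability that* (A1) *makes at least $2^q$ pivots tends to 1 as $q\to\infty$.*

On these problems the expected number of pivots is thus $\Omega(\sqrt{H/\log H})$, which is $\Omega(\sqrt\rho/\log\rho)$.

**Proof.** Put $\varepsilon=4^{-q}/100$, so that $H=24q/\varepsilon$. Define

$$a_0=\tfrac12,\qquad\eta_i=\frac{a_i}{4+a_i},\qquad a_{i+1}=\eta_i-\varepsilon .$$

With $\varepsilon=0$ this recursion would have the solution $3/(7\cdot4^i-1)$. The map $a\mapsto a/(4+a)$ is increasing with slope at most $1/4$ for $a\ge0$. So, by induction,

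$$a_i\ge\frac3{7\cdot4^i-1}-\frac{4\varepsilon}3>\varepsilon\qquad(0\le i\le q).$$

The states are $o$ and $u_i,v_i,m_i$ for $0\le i\le q$. Their actions are as follows, and all costs not mentioned are zero.

- State $o$ has one loop. State $u_0$ has one loop, of cost 1.
- State $v_0$ has an *expensive* loop of cost $100q$ and a *free* loop.
- State $m_i$ has two actions, one leading to $u_i$ and one to $v_i$.
- State $u_{i+1}$ has one action. It leads to $o$ with probability $\eta_i$, and to each of $u_i$ and $v_i$ with probability $(1-\eta_i)/2$.
- State $v_{i+1}$ has one action. It leads to $v_0$ with probability $\eta_i$, and to $m_i$ with probability $1-\eta_i$.

Start from any policy that uses the expensive loop. The free loop has reduced cost $-100q$ until it enters, and afterwards it never leaves.

We use two events whose probabilities tend to 1. The first is that all the variables $E_j$ drawn in the first $2^q$ steps lie in $[4^{-q},2q]$. It fails with probability at most $n2^q(4^{-q}+e^{-2q})$, where $n=4q+6$. The second is that the free loop has $\xi_j\ge4$ when it enters. By (3), its rate of entry is the rate of increase of its weight, so by (4) this event fails with probability at most $e^4/n$.

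Assume that both events occur and that fewer than $2^q$ pivots are made. We derive a contradiction for large $q$.

In one step the weight $w_j$ increases by at most $E_j$. An entering column has weight at least $E_j$, and keeps that weight while it is basic. Hence, for large $q$ and at all times,

$$\xi_j\le2q\ \text{ for all }j,\qquad\xi_j\ge-2q\ \text{ for basic }j. \tag{10}$$

Until it enters, the free loop has $\xi_j\ge100qt-1$. It therefore enters before time $1/10$.

From now on let $1/10\le t\le4q$. For every action $j$, relation (2) reads

$$y_{\sigma(j)}=tc_j+\xi_j+\beta P_j^\top y. \tag{11}$$

Basic actions have $|tc_j+\xi_j|\le6q$, so $\|y\|_\infty\le6qH$. By (10) and (11), each action $j$ of cost zero satisfies

$$y_{\sigma(j)}-P_j^\top y\le8q,\qquad\text{and}\qquad y_{\sigma(j)}-P_j^\top y\ge-8q\ \text{ if }j\text{ is basic}. \tag{12}$$

In particular, $y_{m_i}$ is within $8q$ of $\min(y_{u_i},y_{v_i})$.

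The basic loops at $o$, $u_0$ and $v_0$ have constant values of $\xi$, which we denote by $\xi_o,\xi_u\in[0,1]$ and $\xi_v\in[4,2q]$. Thus

$$D=y_{v_0}-y_o=H(\xi_v-\xi_o)$$

is a constant between $3H$ and $2qH$. Define the continuous functions $F_i(t)=(y_{u_i}-y_{v_i})/D$. From (11),

$$F_0(t)=\frac HD\,(t+\xi_u-\xi_o)-1 ,$$

so $F_0(1/10)\le-\frac12$ and $F_0(4q)\ge\frac12$. From (12),

$$\Big|F_{i+1}-\tfrac12(1-\eta_i)|F_i|+\eta_i\Big|\le\frac{24q}{D}\le\varepsilon. \tag{13}$$

We claim that there are $2^i+1$ increasing times at which $|F_i|\ge a_i$ and the signs of $F_i$ alternate. This holds for $i=0$. Suppose it holds for some $i<q$. Since $(1-\eta_i)a_i=4\eta_i$, inequality (13) gives $F_{i+1}\ge a_{i+1}$ at each of these times. Between two consecutive ones $F_i$ has a zero, and there (13) gives $F_{i+1}\le-a_{i+1}$. This proves the claim for $i+1$.

At the $2^q+1$ times obtained for $i=q$ we have $|y_{u_q}-y_{v_q}|>\varepsilon D>16q$. By (12), the basic action at $m_q$ must then lead to the state with the smaller value of $y$. This action therefore changes at least $2^q$ times, contrary to our assumption. ∎

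Theorem 5 concerns (A1) only. We leave open whether another primal simplex rule admits a bound with a smaller power of $T/s$ and polynomial dependence on $r$ and $n$.
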